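\documentclass[10pt, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{The Critical Duplication Threshold for Random Walk Learning under the Pac-Man Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single malicious ``Pac-Man'' node can stop decentralized learning by terminating the random walks (RWs) that carry the model. In the \textsc{Average Crossing} (AC) defense of Chen et al., a node duplicates a RW that arrives after a silence longer than a threshold $A$. Their simulations show a transition from survival to extinction at a topology-dependent value of $A$, but their analysis of it treats only a simplified algorithm on the complete graph. We determine the critical value for AC itself. On every network where a RW has probability bounded below of reaching any given node before it is terminated, the transition occurs at $A_c=\tau\ln K$, within a window of width $O(\tau)$. Here $\tau$ is the lifetime of one RW and $K$ is the mean number of RWs needed to visit all benign nodes. On the complete graph $A_c$ is of order $N\ln\ln N$, well below the mean-field value $N\ln N$. Below $A_c$, the survival time grows at least doubly exponentially in $(A_c-A)/\tau$. The result needs no reversibility or fast mixing, and it extends to node-dependent thresholds. For expanders, hypercubes and tori of dimension at least three, we also find the exact limit law in the critical window. Finally, we show that without the connectivity condition, raising the threshold can turn extinction into survival.
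\end{abstract}

\section{Introduction}

In random-walk (RW) learning, a model travels through a network and each node it visits updates it with local data \cite{johansson}. This needs little communication, but training stops once the last RW is lost. Chen, Parag, Bhagat, Liu and El Rouayheb \cite{pacman} introduced the \emph{Pac-Man attack}, in which one node silently terminates arriving RWs. They also proposed the \textsc{Average Crossing} (AC) algorithm, in which a node that has waited more than $A$ slots for a visit duplicates its next visitor. An earlier duplication rule, based on estimating the population size, is \textsc{DecAFork} \cite{selfdup,selfreg}.

The basic design question for AC is how large $A$ may be. The simulations in \cite{pacman} show a phase transition at a value of $A$ that depends on the graph. AC is hard to analyze because all RWs reset the same timers. For this reason, \cite[Proposition~1]{pacman} concerns a variant in which each RW has its own timers. It is restricted to the complete graph on $N$ nodes, and it places the transition between $1$ and about $N\ln N$. Later work avoids extinction by letting nodes create RWs from cached models \cite{cil}, or combines this with AC and tunes the thresholds numerically \cite{duc}. None of these works locates the transition of AC on any family of graphs.

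We locate it in terms of two quantities: the lifetime $\tau$ of one RW, and the mean number $K$ of RWs needed to visit every benign node. The mechanism is as follows. While many more than $K$ RWs are active, they keep resetting every timer, so the population decays unnoticed. The last complete sweep of the graph starts when about $K$ RWs remain, and no node can react until $A$ slots later. By then about $Ke^{-A/\tau}$ RWs are left, and this number decides the outcome. Our contributions are the following.

\noindent\textit{(i) The critical threshold}:
Under a quantitative form of the connectivity assumption of \cite{pacman}, we prove that the transition is at $A_c=\tau\ln K$, with a window of width $O(\tau)$ (Corollary~\ref{cor:threshold}). This follows from non-asymptotic bounds on the extinction probability, valid for arbitrary node-dependent thresholds (Theorem~\ref{thm:main}). The hypothesis holds on every connected graph if the Pac-Man is stealthy enough, and $A_c$ is then given by the ordinary cover time (Proposition~\ref{pro:graphs}).

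\noindent\textit{(ii) The shape of the transition}:
For a class of high-dimensional graphs and $A=A_c+w\tau$, we prove that duplications come in separated bursts. The number of bursts is asymptotically geometric, with the Gumbel parameter $\exp(-e^{-w})$ (Theorem~\ref{thm:window}).

\noindent\textit{(iii) Failure of monotonicity}:
Some hypothesis on the graph is necessary. We construct networks on which AC fails at one threshold and succeeds at a larger one (Theorem~\ref{thm:reentrant}).

Our main tool is the expected remaining cover number, used as a potential function. Using an expected remaining time in this way is an idea of Aldous \cite{aldous16}. For concentration of ordinary cover times, see \cite{aldous91,zhai}. We need a version for RWs whose starting points depend on the earlier RWs. AC also resembles the frog model with death \cite{frog}, except that its sites are replenished. Extinction in a trough has an analogue in epidemic fade-out \cite{burnout}, where non-monotonicity in the transmission rate has been observed \cite{ballard}.

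\section{Problem Formulation}

\subsection{Graph, Random Walks and the Pac-Man}
We use the model of \cite{pacman}. The nodes are $\cV=[N]$, and RWs move according to an irreducible transition matrix $P$ with stationary distribution $\pi$. Node $1$ is the Pac-Man, and $\cB=\cV\setminus\{1\}$ is the set of benign nodes. A RW arriving at node $1$ is terminated with probability $\zeta\in(0,1]$. Active RWs therefore occupy $\cS=\cV$ if $\zeta<1$, and $\cS=\cB$ if $\zeta=1$. They follow the substochastic matrix $Q$ on $\cS$ given by
\[
Q_{uv}=P_{uv}\quad(v\in\cB),\qquad Q_{u1}=(1-\zeta)P_{u1}.
\]
A RW \emph{visits} a node if it occupies that node while active. Its starting node counts as visited. We assume $|\cS|\ge2$.

\begin{definition}[Robustness]\label{def:robust}
Let $0<p\le1/2$. The network is \emph{$p$-robust} if, for all $x,y\in\cS$, a RW started at $x$ visits $y$ with probability at least $p$.
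\end{definition}

This quantifies the requirement in \cite{pacman} that the Pac-Man does not separate the benign nodes.

\subsection{Lifetime and Cover Number}
Let $\alpha\in(0,1)$ be the Perron eigenvalue of $Q$, and let $\nu$ be the probability vector with $\nu Q=\alpha\nu$. A \emph{$\nu$-walk} is a RW whose starting node has law $\nu$. It is active after $t$ slots with probability $\alpha^t$, and in that case its position again has law $\nu$. We define the \emph{lifetime} $\tau$ by $\alpha=e^{-1/\tau}$.

\begin{definition}[Cover number]
For $U\subseteq\cB$, let $F(U)$ be the expected number of independent $\nu$-walks, run one after another, that are needed to visit all of $U$. We set $F(\emptyset)=0$ and $K=F(\cB)$.
\end{definition}

Both $\tau$ and $K$ are defined without reference to duplication.

\section{Average Crossing Algorithm}

We recall \cite[Algorithm~1]{pacman}. Each $u\in\cB$ has an integer threshold $A_u\ge1$. At slot $0$ there are $z_0\ge1$ RWs at arbitrary nodes of $\cS$, and all timers are zero. Node $u$ is \emph{late} at slot $t$ if $t>A_u$ and no RW visited $u$ in slots $t-A_u,\dots,t-1$.

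In each slot $t\ge1$, all active RWs first take independent steps according to $Q$. Then each late node that receives a visit duplicates one visitor with probability $q\in(0,1]$. The copy is active at that node in slot $t$ and first moves in slot $t+1$.

Let $Z_t$ be the number of active RWs and let
\[
T=\min\{t:Z_t=0\}.
\]
This is the time available for learning. A trajectory with bounded population dies out almost surely, because it repeatedly runs a fixed risk that all RWs and their copies go straight to the Pac-Man and are terminated. We therefore study the transition through the size of $T$. The benchmark is $\tau\ln z_0$, which is how long the initial RWs last without any duplication.

\section{Fundamental Analysis}

The symbols $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$ and $q$. We write $f\asymp g$ for $cg\le f\le Cg$. Preliminary lemmas are collected in Appendix~\ref{app:prelim}.

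\subsection{The Critical Threshold}
For $v\in\cB$, let $K_v=F(\{u\in\cB:A_u\le A_v\})$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{v\in\cB}\;\min\{z_0,K_v\}\,e^{-A_v/\tau}.
\end{equation}
For a common threshold $A$ and $z_0\ge K$, this is $Ke^{-A/\tau}$.

\begin{theorem}[Extinction and Survival]\label{thm:main}
Consider AC on any $p$-robust network, with any thresholds and any number and placement of initial RWs. Let $A=\min_uA_u$.
\begin{compactenum}[(a)]
\item If $A\ge C\tau$, then with probability at least
\[
\exp\bigl(-C(\Lambda+\sqrt\Lambda)\bigr)
\]
no duplication ever occurs and $T\le\tau\ln z_0+A$.
\item For every $s\ge0$,
\[
\Prb(T\le\tau\ln z_0+s)\le C\Bigl(1+\frac{s}{A+\tau}\Bigr)e^{-c\Lambda}.
\]
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

When $A\ge C\tau$ and $\Lambda\ge C$, the two bounds match:
\[
-\ln\Prb(T\le\tau\ln z_0+A)\asymp\Lambda .
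\]
The proof uses $Q$ only through $\alpha<1$ and Definition~\ref{def:robust}. It therefore also covers $p$-robust networks with several Pac-Man nodes.

\begin{cor}[Sharp Phase Transition]\label{cor:threshold}
Let all nodes of a $p$-robust network use the threshold $A$, let $z_0\ge K$, and put
\[
A_c=\tau\ln K .
\]
The following hold for every $w\ge0$.
\begin{compactenum}[(a)]
\item If $A\ge A_c+w\tau$, then with probability at least $1-Ce^{-w/2}$ the population dies without a single duplication.
\item If $A\le A_c-w\tau$, then with probability at least $1-C\exp(-ce^w)$,
\[
T>\tau\ln z_0+(A+\tau)\exp(ce^w).
\]
\end{compactenum}
\end{cor}
\begin{proof}
In (a) we may assume $w\ge C$, and then $A\ge C\tau$ and $\Lambda\le e^{-w}$. In (b) we have $\Lambda\ge e^w$. Apply Theorem~\ref{thm:main}.
\end{proof}

The window is $o(A_c)$ whenever $K\to\infty$. Part (a) holds however large $z_0$ is, so initial redundancy cannot compensate for a threshold above $A_c$. Making many copies at each duplication would not help either, since no duplication is triggered.

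\subsection{The Critical Window}
We next describe the transition exactly as $N\to\infty$.

\begin{assumption}\label{assu:window}
The parameters $\zeta,q,p$ are fixed, the networks are $p$-robust, $\tau\asymp N$ and $K\asymp\ln N$. Moreover, for some fixed $\beta>1$ and all $x,y\in\cV$ and $t\ge1$,
\begin{equation}\label{eq:heat}
|P^t(x,y)-1/N|\le Ct^{-\beta}.
\end{equation}
The constants here are arbitrary but independent of $N$.
\end{assumption}

Examples are given in Section~\ref{sec:examples}. Split the duplications into \emph{bursts} by cutting at every gap of more than $A/2$ slots between consecutive duplications. Let $R$ be the total number of bursts.

\begin{theorem}[Limit Law]\label{thm:window}
Under Assumption~\ref{assu:window}, let all nodes use a threshold $A$ with $(A-A_c)/\tau\to w\in\mathbb R$. Suppose that $z_0\le N$ and $z_0/K\to\infty$. Then, for every $j\ge0$,
\[
\Prb(R=j)\to g(1-g)^j,\qquad g=\exp(-e^{-w}).
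\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

The limit does not depend on $q$, $\zeta$ or the topology. The proof shows that the population does not settle at an equilibrium. It falls to a Poisson number of RWs with mean $e^{-w}$. If that number is not zero, a burst lifts the population well above $K$, and the cycle restarts.

\subsection{Failure of Monotonicity}
It is natural to expect that lowering the threshold always helps. Without a uniform lower bound on $p$, this is false. Let $T_0$ be the slot at which the last initial RW is terminated.

\begin{theorem}[Reentrant Transition]\label{thm:reentrant}
There is a sequence of networks with $\zeta=q=1$, reversible $P$, and irreducible aperiodic $Q$, together with initial populations and common thresholds $A^-<A^+$, such that:
\begin{compactenum}[(a)]
\item with threshold $A^-$, $\Prb(T=T_0)\to1$;
\item with threshold $A^+$, $(T-T_0)/A^+\to\infty$ in probability.
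\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reentrant}.
\end{proof}

In these networks the smaller threshold triggers a premature burst. Its copies reset all timers and are then terminated. The larger threshold lets enough late nodes accumulate for some copies to escape.

\section{Standard Topologies}\label{sec:examples}

Let $\thit$ and $\tcov$ be the largest expected hitting time and the largest expected cover time of $P$. When $\zeta=1$, we instead use those of the chain on $\cB$ in which every move to node $1$ is replaced by staying put.

\begin{proposition}\label{pro:graphs}
The network is $p$-robust, for $p\le1/2$, in each of the following cases:
\begin{compactenum}[(i)]
\item $\zeta<1$ and $(1-\zeta)^{1+2\pi_1\thit}\ge p$;
\item $\zeta=1$, $P$ is reversible, $P_{11}\le1/2$, and $\exp(-2\pi_1\thit/(1-\pi_1))\ge p$.
\end{compactenum}
In both cases $\tau\asymp1/(\zeta\pi_1)$ and $K\asymp1+\tcov/\tau$. Hence
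\[
A_c=\tau\ln(1+\tcov/\tau)+O(\tau).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:graphs}.
\end{proof}

In particular, Corollary~\ref{cor:threshold} applies to every connected graph, with an absolute constant $p$, once $\zeta\le1/(2+2\pi_1\thit)$. The examples below use standard estimates of hitting and cover times \cite{aldousfill,levinperes}.

\paragraph{Complete graph}
For $P_{uv}=1/N$ and fixed $\zeta\in(0,1]$, we have $\alpha=1-\zeta/N$. The coupon collector formula gives $K\sim\zeta\ln N$. Assumption~\ref{assu:window} holds, and
\[
A_c=(N/\zeta)\ln(\zeta\ln N)+o(N).
\]
A mean-field balance between a lone RW's duplication rate $qe^{-A/N}$ and its termination rate $\zeta/N$ would instead predict $N\ln N$.

\paragraph{High-dimensional graphs}
Lazy RWs on regular expanders, hypercubes and tori of fixed dimension $d\ge3$ satisfy $\thit\asymp N$, $\tcov\asymp N\ln N$ and \eqref{eq:heat}. For fixed $\zeta<1$, Assumption~\ref{assu:window} holds and $A_c=\tau\ln\ln N+O(N)$. The same is true for $\zeta=1$ on regular expanders that remain expanders when node $1$ is deleted.

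\paragraph{Low-dimensional graphs}
On the two-dimensional torus with $\zeta\asymp1/\ln N$, we get $\tau\asymp N\ln N$ and $A_c=\tau\ln\ln N+O(\tau)$. On the ring with $\zeta\asymp1/N$, we get $\tau\asymp N^2$ and $K\asymp1$, so every threshold $A\gg N^2$ fails.

\section{Conclusion}

On $p$-robust networks, the critical threshold of AC is the lifetime of one RW times the logarithm of its cover number. We obtained matching reliability bounds below this threshold and, on high-dimensional graphs, the exact law at the threshold. Two cases remain open. The ring and the two-dimensional torus with fixed $\zeta$ are not uniformly $p$-robust. Also, our results start the timers at zero, as in the algorithm of \cite{pacman}, and we have not treated arbitrary initial timer states.

\appendices

\section{Preliminaries: Lifetimes and the Cover Potential}\label{app:prelim}

The network is $p$-robust throughout this appendix. Time intervals are sets of integer slots.

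\begin{lemma}\label{lem:life}
We have $\alpha\ge p$. For all $x\in\cS$ and $t\ge0$,
\[
p\alpha^t\le\Prb_x(\text{active at slot }t)\le\alpha^t/p .
\]
\end{lemma}
\begin{IEEEproof}
Call this probability $f(x)$. The strong Markov property at the first visit to $y$ gives $f(x)\ge pf(y)$ for all $x,y$. Since $\sum_y\nu(y)f(y)=\alpha^t$, both bounds follow. A RW makes $t$ trips between two fixed nodes with probability at least $p^t$. So $p^t\le\alpha^t/p$ for all $t$, which gives $\alpha\ge p$.
\end{IEEEproof}

We fix the block length $b=\lceil\tau\ln(2/p^3)\rceil$. By Lemma~\ref{lem:life},
\[
\tau\ge c,\qquad\tau\le b\le C\tau,\qquad c\le\alpha^b\le p^3/2 .
\]
A RW visits any given node within its first $b$ slots with probability at least $p-\alpha^b/p\ge p/2$.

The function $F$ is increasing. The number of $\nu$-walks needed to visit a given node is geometric with mean at most $1/p$. Bounding a maximum by a sum, and using a union bound, we get for nonempty $U$ that
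\begin{equation}\label{eq:F}
F(U)-F(U\setminus\{v\})\le\frac1p,\qquad F(U)\le\frac{2+\ln|U|}{p}.
\end{equation}
For one RW, let $V_t$ be the set it visits in its first $t$ slots. Define its \emph{decrement} by
\[
D_t=F(U)-F(U\setminus V_t),\qquad 0\le t\le\infty .
\]

\begin{lemma}\label{lem:potential}
For every nonempty $U\subseteq\cB$ and every $x\in\cS$:
\begin{compactenum}[(i)]
\item $\E_\nu D_\infty=1$ and $p\le\E_xD_\infty\le1/p$;
\item $\E_x[D_\infty-D_t]\le\alpha^t/p^2$;
\item $\E_x\exp(pD_\infty/12)\le2$.
\end{compactenum}
\end{lemma}
\begin{IEEEproof}
Conditioning on the first $\nu$-walk gives $F(U)=1+\E_\nu F(U\setminus V_\infty)$. Since $F$ is increasing, the strong Markov property gives $\E_xD_\infty\ge p\,\E_yD_\infty$ for all $x,y$. This proves (i). For (ii), apply the upper bound in (i) at slot $t$ to the set $U\setminus V_t$, and use Lemma~\ref{lem:life}.

For (iii) we use the standard restart argument. By (i), the process $D_t$ reaches $2/p$ with probability at most $1/2$. By \eqref{eq:F}, it is below $3/p$ when it first does so. Its further growth is the decrement of a RW from the current node for the current unvisited set. Induction gives $\Prb_x(D_\infty>3j/p)\le2^{-j}$ for all $x,U,j$. Hence the expectation in (iii) is at most $\sum_{j\ge1}2^{-j}e^{j/4}<2$.
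\end{IEEEproof}

When several RWs are revealed in succession, we compute each decrement for the set left unvisited by the earlier ones. The decrements then add up to the total decrease of $F$.

\begin{lemma}\label{lem:cover}
Start $k\ge8F(U)/p$ independent RWs at arbitrary nodes. They visit all of $U$ within their first $b$ slots with probability at least $1-e^{-ck}$.
\end{lemma}
\begin{IEEEproof}
While the unvisited set is nonempty, Lemma~\ref{lem:potential} gives $\E D_b\ge p/2$ and $\E D_b^2\le C$, conditionally on the earlier RWs. So $\E e^{-\theta D_b}\le e^{-\theta p/4}$ for a small constant $\theta>0$. The decrements add up to at most $F(U)\le pk/8$. The probability that some node remains is therefore at most $e^{\theta pk/8}e^{-\theta pk/4}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Part (a)}
Put $a=A/\tau$, so that $e^{-a}\le\Lambda\le z_0e^{-a}$. For a large constant $C_1$, let
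\[
y=C_1(\Lambda+e^{-a/2}),\qquad t_*=\lceil\tau\ln(z_0/y)\rceil .
\]
If $a$ is large enough, then $A\ge2b$ and $y/z_0\le p/2$. Also $py\le z_0\alpha^{t_*}\le y$ and $t_*\le\tau\ln z_0+A$.

We define two events in terms of the initial RWs only. The event $E_1$ says that none of them is active at $t_*$. By Lemma~\ref{lem:life},
\[
\Prb(E_1)\ge(1-\alpha^{t_*}/p)^{z_0}\ge e^{-2y/p}.
\]
For $1\le j\le t_*/b$, let
\begin{align*}
I_j&=[t_*-jb,\;t_*-(j-1)b),\\
U_j&=\{v\in\cB:A_v<\min\{(j+1)b,\,t_*\}\}.
\end{align*}
The event $E_2$ says that, for every $j$, the initial RWs visit all of $U_j$ during $I_j$.

Suppose $U_j\ne\emptyset$, and let $v$ have the largest threshold in $U_j$. Since $A_v<t_*$, we have $z_0\alpha^{A_v}>y\ge\Lambda$. So \eqref{eq:Lambda} forces
\[
F(U_j)=K_v\le\Lambda\alpha^{-(j+1)b}.
\]
By Lemma~\ref{lem:life} and the Chernoff bound, at least $p^2y\alpha^{-jb}/2$ initial RWs are active at the start of $I_j$, except with probability $\exp(-cy\alpha^{-jb})$. For large $C_1$ this number exceeds $8F(U_j)/p$, and Lemma~\ref{lem:cover} applies. A nonempty $U_j$ requires $(j+1)b>A$. Summing over such $j$ gives
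\[
\Prb(E_2^c)\le C\exp(-cye^a).
\]

No duplication occurs on $E_1\cap E_2$. Indeed, suppose the first one occurs at node $v$ in slot $t$. It is triggered by an initial RW, so $A_v<t<t_*$. Node $v$ has no visit in $[t-A_v,t)$. As $A_v\ge2b$, this interval contains a block $I_j$ that starts before $t-A_v+b$. Then $A_v<(j+1)b$, so $v\in U_j$, contradicting $E_2$.

Since $y\ge e^{-a/2}$, for large $a$ we have
\[
C\exp(-cye^a)\le ye^{-4y/p}\le e^{-2y/p}-e^{-4y/p}.
\]
Thus $\Prb(E_1\cap E_2)\ge e^{-4y/p}$. Finally, $y\le C_1(\Lambda+\sqrt\Lambda)$. \hfill$\blacksquare$

\subsection{Three Lemmas on the Remaining RWs}
For a stopping time $\sigma$, the \emph{$\sigma$-family} consists of all RWs that are active in some slot $t\ge\sigma$. Let $\Gamma_\sigma$ be its size. Unlike $Z_t$, the quantity $\Gamma_t$ is nonincreasing in $t$. We list the members in order of birth, breaking ties in a fixed way. Each member is followed from $\sigma$ or from its birth, whichever is later.

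We can generate the process after $\sigma$ as follows. Attach a duplication coin to each node and slot. Attach an independent RW path from $x$ to each pair $(j,x)$, and let the $j$th member follow the path attached to $j$ and its starting node. Whether the $j$th member exists, and where it starts, is determined by the history up to $\sigma$, the coins, and the paths of the earlier members. Given these data, its own path is a fresh RW. We may therefore reveal \emph{entire paths} one member at a time. If the family is too small, we pad it with independent dummy RWs.

\begin{lemma}[Persistence]\label{lem:persist}
Let the integers $k,h\ge0$ be determined by the history up to $\sigma$. Consider the event that $\Gamma_\sigma\ge k$ but fewer than $p\alpha^hk/2$ of the first $k$ members belong to the $(\sigma+h)$-family. Its conditional probability is at most $\exp(-p\alpha^hk/8)$.
\end{lemma}
\begin{IEEEproof}
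Given the earlier paths, each member survives $h$ steps with probability at least $p\alpha^h$. Apply the Chernoff bound.
\end{IEEEproof}

In the next two lemmas, $A'$ is one of the thresholds, $\cB'=\{u\in\cB:A_u\le A'\}$ and $K'=F(\cB')$.

\begin{lemma}[Vacancy]\label{lem:vacant}
Let $n\le pK'/48$. Except with probability $e^{-pK'/48}$, the inequality $\Gamma_\sigma\le n$ implies that at least $\exp(pK'/2-2)$ nodes of $\cB'$ are never visited from slot $\sigma$ on.
\end{lemma}
\begin{IEEEproof}
Start from $U=\cB'$ and reveal the first $n$ members. By Lemma~\ref{lem:potential}(iii), their decrements add up to more than $K'/2$ with probability at most $2^ne^{-pK'/24}\le e^{-pK'/48}$. Otherwise the unvisited set has $F\ge K'/2$, and \eqref{eq:F} bounds its size from below.
\end{IEEEproof}

\begin{lemma}[Ignition]\label{lem:ignite}
Let $\sigma\ge A'$, and let $U$ be the set of nodes of $\cB'$ with no visit in $[\sigma-A',\sigma]$. For $m\ge0$ and $n\ge1$,
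\[
\Prb\Bigl(|U|\ge\frac{8n}{pq},\ m\le\Gamma_\sigma\le n\Bigr)\le e^{-pm/2}+e^{-n}.
\]
\end{lemma}
\begin{IEEEproof}
Condition on a history with $|U|\ge8n/(pq)$. A fresh RW visits at least $p|U|$ nodes of $U$ on average. So it visits at least $p|U|/2\ge4n/q$ of them with probability at least $p/2$. Except with probability $e^{-pm/2}$, one of the first $\lceil m\rceil$ members does so.

Every node of $U$ is late at its first visit after $\sigma$, whichever RW makes that visit, and so it tosses a duplication coin. Taken in the order of use, these coins are independent. The first $\lceil4n/q\rceil$ of them give more than $n$ copies, except with probability $e^{-n}$. In that case $\Gamma_\sigma>n$.
\end{IEEEproof}

\subsection{Proof of Part (b)}
We may assume that $\Lambda$ exceeds a large constant. Let $v$ attain the maximum in \eqref{eq:Lambda}, and take $A'=A_v$. Put
\begin{gather*}
\kappa=\min\{z_0,K'\},\quad n=\lfloor p\kappa/48\rfloor,\quad n'=\lceil n/2\rceil,\\
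m=p^2\alpha^{A'+b}n'/4,\quad d=b\max\{1,\lfloor A'/(2b)\rfloor\}.
\end{gather*}
Then $\Lambda=\kappa\alpha^{A'}$ and $m\ge c\Lambda$. Also $c(A'+\tau)\le d\le b+A'/2$. Since $K'\ge\Lambda$ is large, $\exp(pK'/2-2)\ge8n/(pq)$.

We claim that for every deterministic $r\ge0$ and $r'=r+d$,
\begin{equation}\label{eq:step}
\Prb(\Gamma_r\ge n>\Gamma_{r'})\le Ce^{-c\Lambda}.
\end{equation}
Let $G=\{r,r+b,\dots,r'\}$ and $a'=A'/\tau$. At every $t\in G$, discard the exceptional event of Lemma~\ref{lem:vacant}, and that of Lemma~\ref{lem:persist} with $k=n'$ and $h=r'-t$. The discarded probability is at most
\[
C(1+a')\exp(-c\Lambda e^{a'/2})\le Ce^{-c\Lambda}.
\]
Suppose now that $\Gamma_r\ge n>\Gamma_{r'}$.

\emph{Case 1: $\Gamma_{r'}\ge n/2$.} Let $\sigma=r'+A'$. Lemma~\ref{lem:persist} at $r'$, with $k=n'$ and $h=A'$, gives $\Gamma_\sigma\ge m$ except with probability $e^{-c\Lambda}$. We also have $\Gamma_\sigma\le\Gamma_{r'}<n$. By Lemma~\ref{lem:vacant} at $r'$, the event in Lemma~\ref{lem:ignite} then occurs at $\sigma$. So this case has probability at most $Ce^{-c\Lambda}$.

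\emph{Case 2: $\Gamma_{r'}<n/2$.} For $t\in G$, let $Y_t$ count the RWs whose last active slot lies in $[t,r')$. It is known at slot $r'$, and $\Gamma_t=Y_t+\Gamma_{r'}$. Let $t_*$ be the largest $t\in G$ with $Y_t\ge n/2$, with $t_*=r$ if there is none. In the present case $Y_r>n/2$ and $Y_{r'}=0$. Hence
\[
t_*<r',\qquad Y_{t_*}\ge n',\qquad\Gamma_{t_*+b}<n .
\]
The first $n'$ members of the $t_*$-family are born before $r'$. Those that belong to the $r'$-family are thus active at $r'$, so
\[
Z_{r'}\ge p\alpha^{r'-t_*}n'/2 .
\]
The slot $\sigma=t_*+b+A'$ is at least $r'$ and is known at $r'$, so it is a stopping time. Apply Lemma~\ref{lem:persist} at $r'$ with $k=Z_{r'}$ and $h=\sigma-r'$. It gives $\Gamma_\sigma\ge m$ except with probability $e^{-m/4}$. We also have $\Gamma_\sigma<n$. By Lemma~\ref{lem:vacant} at $t_*+b=\sigma-A'$, the event in Lemma~\ref{lem:ignite} again occurs at $\sigma$. This proves \eqref{eq:step}.

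Let $r_0=\lfloor\tau\ln(z_0/\kappa)\rfloor$. Lemma~\ref{lem:persist} at slot $0$ gives $\Gamma_{r_0}\ge p\kappa/2\ge n$, except with probability $e^{-p\kappa/8}$. Since $\Gamma_T=0$, the event in \eqref{eq:step} then occurs for some $r=r_0+id<T$. Now
\[
\tau\ln z_0+s-r_0\le A'+\tau\ln\Lambda+1+s .
\]
If $T\le\tau\ln z_0+s$, there are therefore at most $C(1+\ln\Lambda+s/(A+\tau))$ possible values of $i$. A union bound completes the proof, after we decrease $c$ to absorb $\ln\Lambda$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

In this appendix, constants may also depend on $w$ and on those in Assumption~\ref{assu:window}. ``With high probability'' (whp) means with probability $1-o(1)$ as $N\to\infty$. Note that $A/N\to\infty$ and $K\alpha^A\to e^{-w}$.

\subsection{Estimates for One RW}
Fix $\gamma\in(1/\beta,1)$ and let $\ell=\lceil N^\gamma\rceil$. We call $y$ \emph{near} $x$ if $\sum_{t<\ell}P^t(x,y)\ge K^{-2}$. Every node is near itself.

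\begin{lemma}\label{lem:mix}
For large $N$, the following hold.
\begin{compactenum}[(i)]
\item $Q^t(x,y)\le2/N$ for $t\ge\ell$, and $\nu(y)\asymp1/N$. Given that a RW is active after $t\ge3\ell$ steps, it is at $y$ with probability $(1+O(N^{-c}))\nu(y)$.
\item A $\nu$-walk misses a nonempty set $Y\subseteq\cB$ during its first $N$ slots with probability at most $C|Y|^{-c}$.
\item At most $K^C$ nodes are near any given node.
\end{compactenum}
\end{lemma}
\begin{IEEEproof}
(i) By \eqref{eq:heat}, $P^t(x,y)=(1+O(N^{-c}))/N$ for $t\ge\ell$. A RW survives $\ell$ steps with probability at least $p/2$. It is terminated in the next $\ell$ steps with probability at most $2\ell/N$. So its conditional law after $2\ell$ steps is within $O(N^{-c})$ of uniform in total variation. The same holds for $\nu$, which is a mixture of these laws.

The entries of $Q^\ell$ are at most $2/N$. Applying $Q^\ell$ to the conditional law therefore gives $\alpha^\ell\nu(y)+O(N^{-1-c})$ at each $y$. It also gives $\alpha^\ell\nu(y)\le2/N$. A $\nu$-walk makes $\nu(y)/(1-\alpha)\ge p$ visits to $y$ on average, so $\nu(y)\ge c/N$. This proves the claim for $t=3\ell$. Further steps preserve the relative error bound.

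For the other parts, \eqref{eq:heat} gives
\begin{equation}\label{eq:green}
\sum_{t\ge0}\bigl(P^t(x,Y)-|Y|/N\bigr)_+\le C|Y|^{1/\beta},
\end{equation}
since the terms with $t\ge1$ are at most $\min\{1,C|Y|t^{-\beta}\}$.

(ii) Let $\eta=|Y|^{-(1-1/\beta)/2}$. Run the chain $P$ from the uniform law for $\lceil\eta N\rceil$ slots. Its number of visits to $Y$ has mean $\mu\ge\eta|Y|$. By \eqref{eq:green}, the variance is at most $C\mu|Y|^{1/\beta}$. So the chain misses $Y$ with probability at most $C\eta$. It meets node $1$ with probability at most $2\eta$. Starting from $\nu$ adds an error $O(N^{-c})$.

(iii) The set $Y$ of nodes near $x$ satisfies $|Y|K^{-2}\le C|Y|^{1/\beta}+|Y|\ell/N$ by \eqref{eq:green}, and $\ell/N=o(K^{-2})$.
\end{IEEEproof}

\subsection{One Cycle}
Fix a large constant $M_0$. We call a stopping time $\sigma$ \emph{full} if $M_0K\le Z_\sigma\le2N$.

\begin{lemma}\label{lem:cycle}
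Condition on any history up to a full time $\sigma$. The following hold uniformly in that history.
\begin{compactenum}[(i)]
\item With probability $g+o(1)$, no duplication occurs from slot $\sigma+b$ on.
\item With probability $1-g+o(1)$, there is a later full time $\sigma'$ with the following property. The interval $[\sigma+b,\sigma']$ contains a duplication, and all its duplications lie in $[\max\{\sigma+A,\sigma'-CN\},\sigma']$.
\end{compactenum}
\end{lemma}

This lemma implies Theorem~\ref{thm:window}. Slot $0$ is full, and no node is late before slot $b$. Since $CN+b=o(A)$, each occurrence of (ii) contributes exactly one burst, which includes any duplications in $[\sigma',\sigma'+b)$. Apply the lemma $j+1$ times.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cycle}]
\emph{Step 1: Decay without duplication.}
Divide time from $\sigma$ on into blocks of length $b$. Let $\rho$ be the first block boundary with $Z_\rho<M_0K$. Consider a block that starts with at least $M_0K$ RWs. Except with probability $Ce^{-cK}$, they visit all of $\cB$ during the block (Lemma~\ref{lem:cover}), and at least $p\alpha^bM_0K/2$ of them survive it.

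As long as all blocks are covered, no duplication occurs from $\sigma+b$ on. At most $3N$ RWs are active at $\sigma+b$, and whp they are all terminated within $C\ln N=O(K)$ blocks. By a union bound, whp all blocks before $\rho$ are covered and $Z_\rho\ge p\alpha^bM_0K/2$.

Now reset the clock so that $\rho+3\ell$ becomes slot $0$. If $M_0$ is large, then whp $z=Z_0$ lies in $[2K,M_0K]$. Condition on $z$. By Lemma~\ref{lem:mix}(i), at a cost $O(KN^{-c})$ in probability we may treat these $z$ RWs as independent $\nu$-walks. We call them \emph{old}. The last covered block rules out duplication through slot $A/2$.

\emph{Step 2: The last sweep.}
Define
\[
s_0=\Bigl\lfloor\tau\ln\frac{z}{K+K^{2/3}}\Bigr\rfloor,\qquad
s_1=\Bigl\lceil\tau\ln\frac{z}{K-K^{2/3}}\Bigr\rceil,
\]
and $t_i=s_i+A$. Then $s_0,s_1\asymp N$ and $s_1-s_0=O(NK^{-1/3})$. Whp the numbers of RWs at $s_0$ and $s_1$ are within $K^{0.6}$ of $K+K^{2/3}$ and $K-K^{2/3}$, respectively. At either slot, given their number, they continue as independent $\nu$-walks.

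Reveal the RWs active at $s_0$ one by one, up to slot $A/2$, starting from $U=\cB$. By Lemma~\ref{lem:potential}, their decrements have bounded conditional variances. While some node is unvisited, their conditional means are at least $1-O(K^{-1/2})$. The decrements add up to at most $K$. Chebyshev's inequality for martingales shows that whp all of $\cB$ is visited during $[s_0,A/2]$. Hence whp no duplication occurs through slot $t_0$.

The number of old RWs active at $t_0$ is binomial, with mean $z\alpha^{t_0}\to e^{-w}$. It is zero with probability $g+o(1)$, and then (i) holds. It remains to show that (ii) holds whp when it is not zero. Note that whp no old RW is terminated during $(t_0,t_1+3\ell]$.

Let $W(s)$ be the set of benign nodes that no old RW visits during $[s,t_0)$. These sets increase with $s$, and whp $W(s_0)=\emptyset$. For $t_0\le t\le t_1$, every node that is late at $t$ lies in $W(t-A)$.

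The decrements of the RWs active at $s_1$ have conditional means at most $1$. Chebyshev's inequality gives $F(W(s_1))\ge K^{2/3}/2$ whp, and then $|W(s_1)|\ge\exp(cK^{2/3})$ by \eqref{eq:F}. Fix a constant $M$, to be chosen in Step~6. Let $u$ be the first $s$ with $|W(s)|\ge MK$, and put $W=W(u)$. Whp
\[
s_0<u\le s_1,\qquad MK\le|W|\le MK+z .
\]
Steps 3--5 show that most of $W$ becomes late before the population reacts.

\emph{Step 3: The sum $N^{-1}\sum_{s=s_0}^u|W(s)|$ is tight.}
Let $\cH_s$ be generated by the paths of the old RWs from slot $s$ on. Let $\Delta=2\lceil N/K\rceil$. Splitting the life of a $\nu$-walk into intervals of length $\Delta/2$ shows that it visits a given node $v$ in the first interval with probability at least $p(1-\alpha^{\Delta/2})\ge c/K$. By Lemmas~\ref{lem:life} and~\ref{lem:mix}(i), $Q^t(v,y)\ge c\nu(y)$ for $\Delta/2\le t\le\Delta$.

Let $s\in[s_0,s_1]$. By Bayes' rule, an old RW that is at $y$ in slot $s$ has visited $v$ during $[s-\Delta,s)$ with conditional probability at least $c/K$. Given $\cH_s$, the pasts of the old RWs are independent. So, if at least $K/2$ of them are active at $s_1$,
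\[
\E\bigl[\,|W(s-\Delta)|\bigm|\cH_s\bigr]\le(1-c)|W(s)| .
\]
When time runs backward from $s_1$, the slot $u-1$ is the first with $|W(s)|<MK$. It is thus a stopping time for the backward filtration $(\cH_s)$. Iterate the inequality from $u-1$, and use monotonicity between the grid points. On a whp event in $\cH_{s_1}$, the sum $\sum_{s=s_0}^{u-1}|W(s)|$ has conditional mean at most $C\Delta MK=O(N)$. The last term $|W(u)|$ is $O(K)$.

\emph{Step 4: Clusters are bounded.}
The \emph{cluster} of $x\in\cS$ consists of the nodes $x_k$, $k\ge1$, for which there is a sequence $x=x_0,x_1,\dots,x_k$ with $x_i\in W$ and $x_i$ near $x_{i-1}$ for all $i\ge1$.

Suppose some cluster has at least $J$ nodes. Then $W(s_1)$ contains a $J$-set built by repeatedly adding a node near $x$ or near an earlier node. By Lemma~\ref{lem:mix}(iii), there are at most $N(JK^C)^J$ such sets. By Lemma~\ref{lem:mix}(ii), $K/2$ independent $\nu$-walks all miss a given one during $N$ slots with probability at most $(CJ^{-c})^{K/2}$. This is at most $N^{-2}$ for a large constant $J$. Hence whp all clusters have fewer than $J$ nodes.

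\emph{Step 5: The population stays bounded until $u+A$.}
Condition on a history up to $t_0$ for which the whp conclusions above about that period hold and
\[
Z_{t_0}+N^{-1}\sum_{s=s_0}^u|W(s)|\le C' .
\]
By Step~3, the excluded probability is arbitrarily small if the constant $C'$ is large.

For $t_0\le t\le u+A$, let $n(t)$ count the RWs that are active at some slot of $[t_0,t]$. We regard the old ones as starting at $t_0$. A visit to $W$ is \emph{local} if it occurs fewer than $\ell$ slots after the visitor's start, at a node near its starting node. Let $Y(t)$ count the nonlocal visits made at slots $t'\in(t_0,t]$ to nodes of $W(t'-A)$.

By induction on time, every duplication occurs in the cluster of the starting node of an old RW, or in the cluster of a node that received a counted visit. Each node duplicates at most once in this period. Therefore
\[
n(t)\le J\bigl(Z_{t_0}+Y(t)\bigr).
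\]
Lemma~\ref{lem:mix}(i) and the definition of nearness give
\[
\E Y(t)\le\frac{|W|}{K^2}\E n(t)+\sum_{t'=t_0+1}^{t}\frac{2|W(t'-A)|}{N}\E n(t'-1).
\]
Since $|W|/K^2\to0$, the discrete Gr\"onwall inequality yields $\E n(u+A)\le2JC'e^{4JC'}$.

Each RW visits fewer than $J$ nodes locally. Its other visits to $W$ during $[t_0,u+A]$ number on average at most
\[
|W|K^{-2}+2|W|(s_1-s_0+1)/N=O(K^{2/3}).
\]
So whp the set $U$ of nodes of $W$ with no visit in $[u,u+A]$ has size at least $MK/2$. Every node of $U$ will be late at its next visit.

\emph{Step 6: The burst.}
Suppose $Z_{t_0}\ge1$, and pick one RW active at $t_0$. Whp it is still active at $u+A+3\ell$. Given this and the history up to $u+A$, it continues as a $\nu$-walk, up to an error $o(1)$.

Fix an integer $k$ and split $U$ into $k$ nearly equal parts. By Lemma~\ref{lem:mix}(ii), whp this RW visits every part within $N$ further slots. So at least $qk/2$ copies are born in $(u+A,t_1+3\ell+N]$, except with probability $e^{-ck}+o(1)$.

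Reveal the first $\lceil qk/2\rceil$ of these copies in order. Each visits any given node within $b$ slots with conditional probability at least $p/2$. By Markov's inequality, at least half of $U$ is visited by slot
\[
\sigma'=t_1+3\ell+N+b,
\]
except with probability $Ce^{-ck}+o(1)$. As $k$ is arbitrary, this holds whp. Hence whp at least $qMK/8$ copies are born in $(u+A,\sigma']$.

Since $\sigma'-t_0\le CN$, Lemma~\ref{lem:persist} gives $Z_{\sigma'}\ge cMK$ whp, with $c$ independent of $M$. Choose $M$ so that $cM\ge M_0$. Each node duplicates at most once in $[t_0,\sigma']$, so $Z_{\sigma'}\le z+N\le2N$. Thus $\sigma'$ is full and (ii) holds.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:reentrant}}\label{app:reentrant}

Let $m\to\infty$, and put $L=\ln m$, $\delta=\exp(-L^{0.7})$ and $H=m^5$. The network consists of the Pac-Man, a \emph{home} node, and an \emph{arena} of $m$ nodes. Its transitions are as follows.
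\begin{compactitem}
\item From home, move to a uniform arena node with probability $1/H$, and otherwise stay.
\item From the arena, move to the Pac-Man with probability $(1-\delta)/m$, to home with probability $\delta/m$, and otherwise to a uniform arena node.
\item From the Pac-Man, move to a uniform arena node.
\end{compactitem}
This chain is reversible, and $Q$ is irreducible and aperiodic. We start $m$ RWs at home and take
\[
A=\lceil\theta H\ln L\rceil,
\]
with $\theta=0.6$ for $A^-$ and $\theta=0.8$ for $A^+$.

A stay in the arena is called an \emph{excursion}. Its length is geometric with mean $m$, and it visits independent uniform nodes. Whp all of the $O(m)$ excursions below are shorter than $m^2$. Home cannot become late while it is occupied.

Call a stopping time \emph{good} if there are between $L^3$ and $2m$ RWs, all at home, and every timer was reset within the last $3m^2$ slots. Slot $0$ is good. We follow the process from a good time.

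\emph{Step 1: Decay.}
Divide time into blocks of length $H$. Consider a block that starts with at least $L^2$ RWs at home. Except with probability $e^{-cL^2}$, it contains $cL^2m$ arena visits, these cover the arena, and at least $L^2/10$ RWs stay home throughout. The population falls below $L^2$ within $O(L)$ blocks whp. A given block boundary finds some RW in the arena with probability $O(m^2/H)$.

So whp we reach, without duplication, a boundary with $z\in[L^2/10,L^2]$ RWs, all at home, just after a covered block. Call it slot $0$. Since $\delta L^2\to0$, whp each of these $z$ RWs makes only one more excursion. Their departure times are independent and geometric with mean $H$.

Define $t_*$ by $ze^{-(t_*-A)/H}=L$. Consider the $O(\ln L)$ intervals of length $H$ that start at the nonnegative times $t_*-A-jH$, $j\ge1$. By Chebyshev's inequality, whp each contains at least $1.5Lm$ arena visits, and then whp each covers the arena. Hence no duplication occurs before $t_*-H$.

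\emph{Step 2: The first duplications.}
Write $t=t_*+xH$ with $|x|\le2$. Let $m\Phi(t)$ be the number of arena visits made by the $z$ RWs during $[t-A,t)$. Only $O(L)$ RWs depart after $t_*-A-3H$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to their departure times, and Kolmogorov's inequality to their excursion lengths. Whp, uniformly in $x$,
\begin{equation}\label{eq:Phi}
\Phi(t)=Le^{-x}+O(L^{0.51}).
\end{equation}
This remains true if the ends of the interval are moved by $O(m^2)$. Given the departure times and lengths, the number of arena nodes missed by these visits has mean $e^{L-\Phi(t)+o(1)}$. Its variance is at most its mean.

Near $t_*$, departures occur at a rate of order $L^{1-\theta}/H$. So whp no departure has $|x|\le L^{\theta-1.05}$, and the first departure $t'$ after $t_*$ has $x\le L^{\theta-0.95}$. For earlier departures with $x\ge-2$, \eqref{eq:Phi} gives $\Phi\ge L+L^{\theta-0.05}/2$. By a union bound, whp no node is late during any of those excursions. At $t'$, on the other hand,
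\[
\tfrac12L^{\theta-0.05}\le L-\Phi(t')\le2L^{\theta+0.05}.
\]
Put $S_-=\exp(L^{\theta-0.05}/3)$ and $S_+=\exp(3L^{\theta+0.05})$. Whp at least $S_-$ nodes are late at $t'$, and at most $S_+$ nodes are late at some slot of $[t',t'+2m^2]$.

The excursion starting at $t'$ lasts at least $m/\sqrt L$ slots whp. It therefore visits at least $S_-/L$ late nodes. The resulting copies cover the arena by $t'+2m^2$ whp, which prevents further duplication until $t'+A$. The burst thus has between $S_-/L$ and $S_+$ copies. All of them leave the arena by $t'+3m^2$, and each reaches home with probability $\delta$. Meanwhile, whp about $L^{1-\theta}$ of the $z$ RWs remain at home, and none of them departs.

\emph{Step 3: The two thresholds.}
If $\theta=0.6$, then
\[
\delta S_+=\exp(3L^{0.65}-L^{0.7})\to0 .
\]
Whp every copy is terminated while some initial RWs are still at home. The expected number of the $z$ RWs that have not departed by $t_*+A-m^2$ is $O(L^{1-2\theta})\to0$. So whp they are all terminated before any arena node is late again, and $T=T_0$.

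If $\theta=0.8$, then
\[
\delta S_-/L=\exp(L^{0.75}/3-L^{0.7})/L\ge2L^3 .
\]
Whp at least $L^3$ copies reach home, and $t'+3m^2$ is good. The cycle therefore repeats any fixed number of times whp, and each cycle lasts at least $A$ slots. As before, whp $T_0\le t_*+A$, with $t_*$ taken from the first cycle. Hence $(T-T_0)/A\to\infty$ in probability. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pro:graphs}}\label{app:graphs}

We use the following identity for irreducible finite chains in discrete or continuous time \cite[Ch.~2]{aldousfill}. Starting at $x$, the expected time spent at $x$ before hitting $y\ne x$ equals the stationary probability of $x$ times the expected commute time between $x$ and $y$. From any other starting point it is no larger.

In case (i), the chain $P$ therefore arrives at node $1$ at most $1+2\pi_1\thit$ times on average up to its first visit to any given node. Each arrival is survived with probability $1-\zeta$. Jensen's inequality gives $p$-robustness.

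In case (ii), run the modified chain on $\cB$ in continuous time, and kill it at rate $P_{x1}$ when it is at $x$. This has the same hitting probabilities as $Q$. By reversibility, the modified chain has stationary law $\pi_x/(1-\pi_1)$. The expected integral of the killing rate before it hits a given node is thus at most
\[
2\thit\sum_{x\in\cB}\frac{\pi_xP_{x1}}{1-\pi_1}\le\frac{2\pi_1\thit}{1-\pi_1}.
\]
Jensen's inequality again gives $p$-robustness.

By Lemma~\ref{lem:life}, the mean life of a RW from any node is of order $\tau$. The mean return time of $P$ to node $1$ is $1/\pi_1$. In case (i), the mean life from node $1$ is therefore $1/(\zeta\pi_1)$. In case (ii), $1/\pi_1-1\asymp(1-P_{11})\tau$. Both give $\tau\asymp1/(\zeta\pi_1)$.

Finally, cut a trajectory of the chain that defines $\tcov$ into pieces. In case (i), cut at each arrival at node $1$ with probability $\zeta$. In case (ii), cut at each suppressed move to node $1$. Given the past, each piece is a RW with matrix $Q$. By Lemma~\ref{lem:potential}(i), the expected number of pieces needed to cover $\cB$ lies between $pK$ and $K/p$. Their expected total length is therefore of order $K\tau$. It differs from the expected cover time by $O(\tau)$, which accounts for the remainder of the last piece. Since $K\ge1$, we conclude that $K\tau\asymp\tau+\tcov$. \hfill$\blacksquare$

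\end{document}
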